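\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\on}{\textsf{on}}
\newcommand{\off}{\textsf{off}}

\title{\bf Approximate Enforcement in Every Equilibrium from Limited Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate Enforcement in Every Equilibrium}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine what payments can guarantee in \emph{every} mixed Nash equilibrium of a finite game when the mechanism sees only a noisy symbol. The game may have imperfect information. It has at least two risk-neutral players with bounded quasilinear utilities that the mechanism does not know, and the mechanism may exchange private messages with them. We give an exact formula for the best guarantee, in the worst case over utilities and equilibria. The only obstruction is a \emph{conspiracy}: a joint change of strategies that no single player can expose. A finite, budget-balanced contract with two rounds of messages comes within $\varepsilon$ of the optimum. For a fixed game, information structure and objective, its deposits are polynomial in $1/\varepsilon$. As a consequence, in simultaneous-move games whose players have equally many strategies, almost every information structure with just three symbols allows any outcome to be enforced approximately. This is false with two symbols. Deciding whether a given profile can be enforced is $\forall\R$-complete.
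\end{abstract}

\section{Introduction}
A protocol designer who cannot force the parties to behave can try to make misbehavior expensive. The usual goal is to make honest play an equilibrium, but this may give little security. Consider two parties running a protocol that aborts if either of them cheats, without revealing who it was. Fining both parties heavily after an abort makes honesty a strict equilibrium. However, a party who expects the other to cheat pays the fine either way, so no fine deters them. A security guarantee should cover every equilibrium, since the designer does not get to choose among them.

Schwartzbach \cite{Sch22} proposed a general model for such questions. A finite game emits a random symbol that depends on how it was played, and a \emph{payment scheme} charges the players according to that symbol. To exclude dishonest equilibria, he requires that every deviation be strictly costly. With perfect information, backward induction then leaves a single subgame perfect equilibrium. The example above shows that strictness is not enough once moves are hidden, and games of imperfect information are the main case left open in that work. We ask what can be achieved in general, allowing the mechanism to talk to the players.
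\begin{quote}
\em Given an arbitrary finite game and a limited view of how it was played, which outcomes can payments guarantee in every equilibrium?
\end{quote}
We answer this question, up to an arbitrarily small error, for a designer who knows only a bound on the utilities.

\subsection{Related Work}
\subsubsection{Mechanism Design.}
Controlling all equilibria is known as full implementation, and allowing a small error as virtual implementation. For hidden \emph{preferences}, Abreu and Matsushima \cite{AM92} achieve virtual full implementation with finite mechanisms. We borrow their use of rare events and of incentives on separate scales. In their setting the mechanism selects the outcome, whereas in ours the players do so out of its sight. Our conspiracies are related to the deceptions of Bayesian implementation \cite{Jac91} and to sets of strategies that are closed under best responses \cite{BW91}. We also use the quadratic scoring rule \cite{Bri50}, random perturbations in the manner of purification \cite{Har73} and the isolation lemma \cite{MVV87}, and barycentric spanners \cite{AK08}.

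\subsubsection{Distributed Computing.}
In covert security \cite{AL07,AO12}, cheaters are identified with some probability, and deposits turn this into an incentive \cite{Sch22}. We do not assume that anyone is ever identified. Schwartzbach shows that a payment scheme can produce arbitrary \emph{utilities} only if the emission matrix has a left inverse, which takes as many symbols as the game has leaves. We will see that, with messages, arbitrary \emph{behavior} can often be produced from three symbols.

\subsubsection{Economics.}
Our setting is that of moral hazard in teams \cite{Hol82}. The closest work is by Rahman and Obara \cite{RO10} and Rahman \cite{Rah12}, who build on Legros and Matthews \cite{LM93}. They characterize when secret recommendations and payments virtually enforce a profile for all utilities, and we take the idea of secret audits from them. Their guarantee is that \emph{some} equilibrium is good. The same holds for the algorithms of Cacciamani et al.\ \cite{CBCG24}.

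The problem of bad equilibria goes back to Mookherjee \cite{Moo84}. Ma \cite{Ma88} and Arya, Glover and Hughes \cite{AGH97} remove them with messages, under assumptions on what can be observed. Brusco \cite{Bru02} gives necessary and sufficient conditions for uniquely implementing a given profile with given preferences. Another line of work minimizes the cost of unique implementation, mostly for binary actions with complementarities \cite{Win04,HLR21}; see \cite{Hal25} for a survey. The levels in our contract resemble the private ranks of Halac, Lipnowski and Rappoport \cite{HLR21}, although we do not need any strategy to be dominant. We know of no earlier formula for the best worst-equilibrium guarantee of finite mechanisms under an arbitrary information structure.

\subsection{Our Contributions}
A \emph{contract} is a payment scheme preceded by a finite conversation, which may use private channels. Throughout, there are at least two players. They are risk-neutral, have quasilinear utilities in $[0,1]$, randomize independently and deviate one at a time.

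Suppose each player secretly replaces each of their strategies by some mixed strategy. We call this a \emph{conspiracy} if whatever a single player does instead looks like something they might have done while taking part. It is not hard to see that conspiracies limit what a contract can do. Our main result is that nothing else does.

\begin{theorem}[Informal]
For every finite game, information structure and concave piecewise linear objective, the best guarantee of any contract over all utilities and all Nash equilibria is given by an explicit optimization over conspiracies. A budget-balanced contract comes within $\varepsilon$ of it, even in all $\delta$-equilibria, with deposits $(1+\delta)\varepsilon^{-c}$. The exponent $c$ depends on the game, the information structure and the objective.
\end{theorem}

\noindent The target may be a pure profile, a set of acceptable profiles, or a correlated distribution. The result extends to contracts that hear disputes after the game. It also tells us when the mechanism has complete control.

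\begin{theorem}[Informal]
Every outcome can be enforced up to arbitrarily small error if and only if every conspiracy merely permutes strategies. In simultaneous-move games where all players have $d\geq2$ strategies, this holds for almost every information structure with three symbols. It fails on an open set of structures with two symbols.
\end{theorem}

\noindent Finally, we show that this generality has a price.

\begin{theorem}[Informal]
Deciding whether a pure profile can be enforced up to arbitrarily small error is $\forall\R$-complete, already for three players. For $\delta>0$, the exponent $c$ must in the worst case be exponential in the number of strategies per player.
\end{theorem}

\noindent Our impossibility results are for worst-case utilities. A designer who knows the utilities, or who relies on a refinement of Nash equilibrium, may do better.

\Cref{sec:model} states the main theorem, proves its negative half and derives its consequences. \Cref{sec:contract} constructs the contract. We treat complexity in \cref{sec:complexity}, examples from secure computation in \cref{sec:case}, and the size of the deposits in \cref{sec:lower}.

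\setcounter{theorem}{0}

\section{Preliminaries and Notation}
We write $\Delta(S)\subseteq\R^S$ for the distributions on a finite set $S$, and identify an element with the point mass on it. A tuple of distributions is identified with their product. A map $S\to\Delta(S')$ is a stochastic matrix whose columns are its values, and we extend it linearly to $\R^S$. A tuple $X=(X_1,\ldots,X_n)$ of such maps acts by the tensor product, and $X_{-i}$ omits the $i^\text{th}$ factor. A norm without a subscript is the $\ell_1$ norm. Stochastic matrices do not increase it.

\subsection{Game Theory}
Let $G$ be a finite game with players $P_1,\ldots,P_n$, where $n\geq 2$ and indices are taken modulo $n$. It may be in extensive form, with chance moves and imperfect information. Let $A_i$ be the set of pure strategies of $P_i$, let $A=\prod_iA_i$, and let $m=|A|$. An \emph{outcome} is an element of $\Delta(A)$. Utilities lie in $[0,1]$, and each player maximizes expected utility minus expected payment. A profile of mixed strategies is a \emph{$\delta$-equilibrium} if no player can gain more than $\delta$ by deviating. An \emph{equilibrium} is a $0$-equilibrium. Every finite game has one \cite{Nas51}.

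As in \cite{Sch22}, an \emph{information structure} assigns to each leaf of $G$ a distribution on an alphabet $\Sigma$ of size $s$. Averaging over chance moves gives a map $\Phi:A\to\Delta(\Sigma)$, and this map is all that we use.

\section{Contracts and Conspiracies}\label{sec:model}

\begin{definition}
A \emph{contract} consists of a conversation, which is a finite extensive form with chance moves, and payment functions $\lambda_1,\ldots,\lambda_n$. After the conversation, each $P_i$ chooses $a_i\in A_i$ based on their own view of it. A symbol $\sigma$ is drawn from $\Phi(a)$, and $P_i$ pays $\lambda_i$, a function of the transcript and $\sigma$. The \emph{deposit} is the largest value of any $\lambda_i$. The contract is \emph{self-contained} if $\sum_i\lambda_i\geq0$ always, and \emph{budget-balanced} if $\sum_i\lambda_i=0$ always. $\hfill\diamond$
\end{definition}

\noindent A payment scheme is a contract with an empty conversation. Once utilities are fixed, a contract defines a finite game, and each mixed profile of that game induces an outcome.

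\begin{definition}
A \emph{substitution} is a tuple $X$ of maps $X_i:A_i\to\Delta(A_i)$. Its \emph{table} is the map $\Phi X:A\to\Delta(\Sigma)$. It is an \emph{$\eta$-conspiracy} if there is a substitution $Y$, called a witness, such that
\begin{equation}\label{eq:consp}
\norm{\Phi(a_i-X_iY_ia_i,\;X_{-i}b_{-i})}\leq\eta\qquad\text{for all } i,\ a_i\in A_i,\ b_{-i}\in A_{-i}.
\end{equation}
A \emph{conspiracy} is a $0$-conspiracy. Two conspiracies are \emph{twins}, written $X\sim X'$, if they have the same table. $\hfill\diamond$
\end{definition}

\noindent Think of $P_i$ as pretending to play $b_i$ while actually playing $X_ib_i$. By \eqref{eq:consp}, a player who breaks ranks and plays $a_i$ looks just like one who pretends to play $Y_ia_i$. The identity is always a conspiracy. A constant substitution with value $x$ is a conspiracy exactly when no unilateral deviation from $x$ changes the distribution of the symbol.

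An \emph{objective} is a concave, piecewise linear, $1$-Lipschitz function $W:\Delta(A)\to\R$. Examples are the probability that everybody is honest, and minus the distance to a target outcome. Define
\begin{equation}\label{eq:val}
\val(W)=\inf_{X\text{ conspiracy}}\ \max_{\nu\in\Delta(A)}\ \min_{X'\sim X}\ W(X'\nu).
\end{equation}
In words, an adversary reveals the table of a conspiracy. The designer then dictates what the players pretend to do, and the adversary picks the worst conspiracy with that table.

\begin{theorem}[Main theorem]\label{thm:main}
Fix $G$, $\Phi$ and an objective $W$.
\begin{enumerate}
\item[(a)] There is a constant $c$ such that for all $\varepsilon\in(0,\frac12]$ and $\delta\geq0$, some budget-balanced contract has the following property: for all utilities, the outcome $\mu$ of every $\delta$-equilibrium satisfies $W(\mu)\geq\val(W)-\varepsilon$. The contract has two rounds of private messages of at most $\varepsilon^{-c}$ bits, and its deposit is at most $(1+\delta)\varepsilon^{-c}$. With probability at least $1-\varepsilon$ it makes no payments.
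\item[(b)] When all utilities are zero, every contract has an equilibrium whose outcome $\mu$ satisfies $W(\mu)\leq\val(W)$.
\end{enumerate}
\end{theorem}

\noindent Part (b) allows contracts that burn or mint money. The equilibrium it provides is also a $\delta$-equilibrium for all utilities with values in $[0,\delta]$.

Call an outcome $\mu$ \emph{enforceable} if for every $\varepsilon>0$ there is a contract such that, for all utilities, every equilibrium has an outcome within $\varepsilon$ of $\mu$. Taking $W=-\norm{\cdot-\mu}$ gives the following.

\begin{corollary}\label{cor:enf}
An outcome $\mu$ is enforceable if and only if for every conspiracy $X$ there is a $\nu\in\Delta(A)$ with $X'\nu=\mu$ for all $X'\sim X$.
\end{corollary}

\subsection{No Contract Defeats a Conspiracy}
\begin{proof}[of \cref{thm:main}(b)]
Fix a contract and a conspiracy $X$. Consider the auxiliary game in which the same contract is run with $\Phi X$ in place of $\Phi$. Take an equilibrium of this game, and let $\nu$ be its outcome.

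Let $X'\sim X$ have witness $Y'$. In the real game, let each $P_i$ follow the auxiliary equilibrium, but replace their final choice $b_i$ by a sample from $X'_ib_i$. The transcript and the symbol have the same joint distribution in both games, so the payoffs agree. By \eqref{eq:consp}, a real deviation that ends by choosing $a_i$ earns the same as the auxiliary deviation that talks in the same way and ends with a sample from $Y'_ia_i$. Hence we have a real equilibrium, and its outcome is $X'\nu$.

The infimum of $W$ over equilibrium outcomes is thus at most $\min_{X'\sim X}W(X'\nu)$. Since $X$ was arbitrary, it is at most $\val(W)$. It is attained because the set of equilibria is compact.\qed
\end{proof}

\subsection{Disputes and Reports}
Players often know more than the contract, and an escrow or a jury tries to extract this knowledge afterwards. Suppose each $P_i$ leaves the game with a private observation $o_i$ from a finite set $O_i$, where the joint distribution of $(\sigma,o)$ depends on $a$. Allow the contract a second finite conversation after the game. Let $G^+$ be the game in which $P_i$ chooses both $a_i$ and a reporting rule $r_i:O_i\to O_i$, and the symbol is $(\sigma,r_1(o_1),\ldots,r_n(o_n))$. We apply $W$ to the marginal on $A$.

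\begin{proposition}
\Cref{thm:main} holds for contracts with a second conversation if $\val(W)$ is computed in $G^+$ and part (a) is allowed one more round for the reports.
\end{proposition}
\begin{proof}
Part (a) is the theorem applied to $G^+$. For (b), repeat the proof above with a conspiracy $X$ of $G^+$. In the auxiliary game, $(\sigma,o)$ is drawn from the table of $X$ and $P_i$ is told $o_i$. In the real game, $P_i$ samples $(a_i,r_i)$ from $X'_ib_i$ and plays $a_i$. They then continue as if they had chosen $b_i$ and been told $r_i(o_i)$. A deviation that plays $a_i$ and uses the true observation is simulated by sampling from $Y'_i(a_i,\mathrm{id})$ and using the observation one is told.\qed
\end{proof}

\subsection{When Everything Can Be Enforced}
Call a conspiracy \emph{trivial} if every $X_i$ is a permutation matrix.

\begin{lemma}\label{lem:avg}
Let $Q$ be a substitution other than the identity. Suppose that for all $i$ and $a_i$ we have $\Phi(a_i-Q_ia_i,z_{-i})=0$ whenever each $z_j$ is a distribution fixed by $Q_j$. Then there is a nontrivial conspiracy $\bar Q$ whose matrices are idempotent and whose witness is the identity.
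\end{lemma}
\begin{proof}
Let $\bar Q_i=\lim_{t}\frac1t\sum_{k=1}^tQ_i^k$. This matrix is stochastic and idempotent, and $Q_i\bar Q_i=\bar Q_i$. Apply the hypothesis to $a_i,Q_ia_i,Q_i^2a_i,\ldots$ with $z_{-i}=\bar Q_{-i}b_{-i}$. Telescoping and averaging gives $\Phi(a_i-\bar Q_ia_i,\bar Q_{-i}b_{-i})=0$. If $\bar Q_i$ is invertible then $Q_i$ is the identity, so $\bar Q$ is nontrivial.\qed
\end{proof}

\begin{theorem}\label{thm:all}
Every outcome is enforceable if and only if every conspiracy is trivial. Moreover, suppose every player has exactly $d\geq2$ strategies, and let $\Phi$ range over $\Delta(\Sigma)^A$. If $s\geq3$, then for Lebesgue-almost every $\Phi$ every outcome is enforceable. If $s=2$, there is a nonempty open set of $\Phi$ for which no pure profile is enforceable.
\end{theorem}
\begin{proof}
If $X$ is a nontrivial conspiracy, some $a_i$ is not a column of $X_i$. Then no pure profile containing $a_i$ has the form $X\nu$, so none is enforceable.

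Conversely, suppose every conspiracy is trivial, and let $X\sim X'$. The tuple of permutations $Q=X'X^{-1}$ satisfies $\Phi Q=\Phi$. Hence $\Phi(Q_ia_i,z_{-i})=\Phi(a_i,z_{-i})$ whenever the $z_j$ are fixed, and \cref{lem:avg} forces $Q$ to be the identity. So $X$ is its only twin, and \cref{cor:enf} applies with $\nu=X^{-1}\mu$.

Now let $s\geq3$, and suppose $X$ is a nontrivial conspiracy with witness $Y$. Then $Q=XY$ satisfies the hypothesis of \cref{lem:avg}. Let $k_i\geq1$ be the rank of $\bar Q_i$, and note that some $k_i<d$. The structure $\Phi$ is determined by $s-1$ linear forms on $\R^A$, and each of them vanishes on the $n$ subspaces
\[
\ker\bar Q_i\otimes\bigotimes_{j\neq i}\operatorname{im}\bar Q_j .
\]
These are distinct summands of $\bigotimes_j(\ker\bar Q_j\oplus\operatorname{im}\bar Q_j)$. For fixed $\bar Q$, the number of independent linear conditions on $\Phi$ is therefore at least
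\[
2\sum_i(d-k_i)\prod_{j\neq i}k_j\ \geq\ 2\sum_i(d-k_i)k_{i+1}\ \geq\ 2\sum_i(d-k_i)k_i,
\]
where we used $\sum_ik_ik_{i+1}\leq\sum_ik_i^2$. On the other hand, $\bar Q_i$ is determined by its image and its kernel, and the kernel lies in the hyperplane of vectors with sum zero. The tuples $\bar Q$ with these ranks thus form a semialgebraic set of dimension at most
\[
\sum_i\big(k_i(d-k_i)+(k_i-1)(d-k_i)\big)\ <\ 2\sum_i(d-k_i)k_i .
\]
So the structures with a nontrivial conspiracy lie in a finite union of semialgebraic sets of positive codimension.

Finally, let $s=2$ and let $x^\circ$ be the uniform mixed strategy. For a small $\gamma>0$, emit the first symbol with probability $\frac12+\gamma\sum_{i<j}\langle x_i-x^\circ,x_j-x^\circ\rangle$. This function has a critical point at the uniform profile, and its Hessian has eigenvalues $\gamma(n-1)$ and $-\gamma$. By the implicit function theorem, every nearby $\Phi$ has a fully mixed critical point $x$. Since $\Phi$ is affine in each $x_i$, no unilateral deviation from $x$ changes it. The constant substitution $x$ is then a conspiracy, and it rules out every pure profile.\qed
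\end{proof}

\section{An Optimal Contract}\label{sec:contract}
We now prove \cref{thm:main}(a). The contract cannot pay a player to use a particular strategy, because what that strategy looks like depends on what the others do. Instead, it hands out \emph{roles}, arranged in levels. Each role is paid to push the symbol in some direction against roles of lower level. Together, the roles of one level reproduce everything a player could do against the levels below. The linear span of the strategies in use can grow only a bounded number of times, and a level at which it does not grow yields a conspiracy. The contract learns the table of this conspiracy by asking $P_1$ for a forecast. It then makes the designer's move in \eqref{eq:val} by choosing which roles to hand out.

Fix a small $\theta>0$ such that $1/\theta$ is an integer. In this section, $O(\cdot)$ hides constants that depend only on $G$, $\Phi$ and $W$.

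\subsection{Approximate Conspiracies}
Define $V(\eta)$ as in \eqref{eq:val}, but let $X$ range over $\eta$-conspiracies, and let $X'$ range over $\eta$-conspiracies with $\norm{\Phi X'b-\Phi Xb}\leq\eta$ for all $b\in A$. Then $V$ is nonincreasing and $V(0)=\val(W)$.

\begin{lemma}\label{lem:stable}
There is a $\kappa\in(0,1]$ such that $V(\eta)\geq\val(W)-O(\eta^\kappa)$ as $\eta\to0$.
\end{lemma}
\begin{proof}
We first show that $V$ is continuous at $0$. Otherwise there are $\gamma>0$, a sequence $\eta_k\to0$, and $\eta_k$-conspiracies $X^k$ whose max-min value is below $\val(W)-\gamma$. Along a subsequence, the $X^k$ and their witnesses converge, and the limit $X$ is a conspiracy. Let $\nu$ attain the maximum in \eqref{eq:val} for $X$. For each $k$ there is an $\eta_k$-conspiracy $\tilde X^k$ whose table is $\eta_k$-close to that of $X^k$, with $W(\tilde X^k\nu)<\val(W)-\gamma$. A subsequential limit is a twin $X'$ of $X$ with $W(X'\nu)\leq\val(W)-\gamma$. This contradicts the choice of $\nu$.

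By the Tarski--Seidenberg theorem, $V$ is semialgebraic, so it is continuous on some interval $[0,\eta_0]$. The {\L}ojasiewicz inequality \cite[Ch.~2]{BCR98} says that a continuous semialgebraic function on $[0,\eta_0]$ that vanishes at $0$ is $O(\eta^\kappa)$ for some $\kappa>0$. Apply it to $V(0)-V(\eta)$.\qed
\end{proof}

\subsection{Roles}
Let $L=2nm+1$. We define disjoint sets $T_i^0,\ldots,T_i^L$ of roles for $P_i$. Write $T_{-i}^{<\ell}$ for the set of role profiles of the other players in which all levels are below $\ell$. The set $T_i^0$ has one element. For $\ell\geq1$, a role in $T_i^\ell$ consists of the number $\ell$ and a list of $m$ pairs $(\tau^k,g^k)$. Here $\tau^k\in T_{-i}^{<\ell}$, and $g^k\in[-1,1]^\Sigma$ has entries that are multiples of $\theta^2$. All such lists occur. Let $T_i=\bigcup_\ell T_i^\ell$, $T=\prod_iT_i$ and $N=|T|$. Each level increases the number of roles polynomially and $L$ is a constant, so $N\leq\theta^{-O(1)}$.

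A \emph{behavior} is a tuple $Z$ of maps $Z_i:T_i\to\Delta(A_i)$. Its table is $\Phi Z$, which we view as a vector in $[0,1]^{T\times\Sigma}$. Under $Z$, the \emph{score} of $x\in\Delta(A_i)$ in the role with list $(\tau^k,g^k)_k$ is
\[
\sum_{k=1}^m\langle g^k,\Phi(x,Z_{-i}\tau^k)\rangle .
\]
We call $Z$ \emph{obedient} if, for every $i$ and every role $\tau_i$ of positive level, $Z_i\tau_i$ maximizes the score of that role up to an additive $\theta^2$.

\begin{lemma}\label{lem:explore}
Let $Z$ be obedient. For all $i$, $a_i$ and $1\leq\ell\leq L$, there is a $y\in\Delta(T_i^\ell)$ such that
\[
\norm{\Phi(a_i-Z_iy,Z_{-i}\tau)}\leq(2m+1)\theta^2\qquad\text{for all }\tau\in T_{-i}^{<\ell}.
\]
\end{lemma}
\begin{proof}
The vectors $Z_{-i}\tau$ with $\tau\in T_{-i}^{<\ell}$ span a space of dimension at most $m$. Among them, choose a basis of maximum volume. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-1,1]$. List the basis as $Z_{-i}\tau^1,\ldots,Z_{-i}\tau^m$, with repetitions if needed. It suffices to bound
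\[
\min_y\sum_k\norm{\Phi(a_i-Z_iy,Z_{-i}\tau^k)}
=\max_{w^k\in[-1,1]^\Sigma}\ \min_y\sum_k\langle w^k,\Phi(a_i-Z_iy,Z_{-i}\tau^k)\rangle,
\]
where the equality is the minimax theorem. Given $w$, round its entries to multiples of $\theta^2$ to get $g$, and let $y$ be the role of level $\ell$ with list $(\tau^k,g^k)_k$. With $g$ in place of $w$, the sum is at most $\theta^2$ by obedience. The rounding changes it by at most $2m\theta^2$.\qed
\end{proof}

\noindent The next lemma finds a level whose roles can also reproduce everything against each other.

\begin{lemma}\label{lem:saturate}
Let $Z$ be obedient. There are $\ell<L$ and maps $M_i:A_i\to\Delta(T_i^\ell)$ such that $ZM$ is an $O(\theta)$-conspiracy whose witness is the identity.
\end{lemma}
\begin{proof}
For $0\leq\ell<L$, let $S_i^\ell\subseteq\R^{A_{-i}}$ consist of the vectors $Z_{-i}\tau$ with $\tau\in T_{-i}^{<\ell+1}$, together with the standard basis vectors scaled by $\theta^2$. Let $D_i^\ell$ be the largest absolute determinant of $|A_{-i}|$ vectors from $S_i^\ell$. It is nondecreasing in $\ell$ and at least $\theta^{2m}$. It is at most $1$ by Hadamard's inequality. For each $i$, there are therefore fewer than $2m$ levels with $D_i^\ell>D_i^{\ell-1}/\theta$. Hence some $\ell\in\{1,\ldots,2nm\}$ has $D_i^\ell\leq D_i^{\ell-1}/\theta$ for all $i$.

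Expand a vector of $S_i^\ell$ in a basis that attains $D_i^{\ell-1}$. By Cramer's rule, the coefficients are at most $1/\theta$ in absolute value. So every $\tau\in T_{-i}^{<\ell+1}$ satisfies
\[
Z_{-i}\tau=\sum_{k\leq m}c_kZ_{-i}\tau^k+r,\qquad \tau^k\in T_{-i}^{<\ell},\quad |c_k|\leq1/\theta,\quad\norm r\leq m\theta,
\]
where $r$ collects the scaled standard basis vectors. Let $M_ia_i$ be the distribution $y$ given by \cref{lem:explore} at level $\ell$. Then
\[
\norm{\Phi(a_i-Z_iM_ia_i,Z_{-i}\tau)}\leq\frac m\theta(2m+1)\theta^2+2m\theta=O(\theta).
\]
Averaging over $\tau$ drawn from $M_{-i}b_{-i}$ gives \eqref{eq:consp}.\qed
\end{proof}

\noindent The maps $M_i$ depend on $Z$, which the contract never sees. However, the table of $Z$ is enough to decide which roles to hand out.

\begin{lemma}\label{lem:decode}
For every $q\in\R^{T\times\Sigma}$ there is a $\nu_q\in\Delta(T)$ such that $W(Z\nu_q)\geq\val(W)-O(\theta^\kappa)$ for every obedient $Z$ with $\norm{\Phi Z-q}_\infty\leq\theta$.
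\end{lemma}
\begin{proof}
If there is no such behavior, any $\nu_q$ will do. Otherwise, fix one such behavior $Z^\circ$ and take $M$ from \cref{lem:saturate} applied to it. Let $Z$ be any such behavior. The tables of $Z$ and $Z^\circ$ are within $2s\theta$ at every role profile, and hence at every distribution on role profiles. In particular, the tables of $ZM$ and $Z^\circ M$ are within $2s\theta$.

We claim that $ZM$ is an $O(\theta)$-conspiracy. Given $a_i$, take $y$ from \cref{lem:explore} applied to $Z$ at level $L$, and set $Y_ia_i=Z_i^\circ y$. For any $b_{-i}$, the distribution $t=M_{-i}b_{-i}$ is supported on $T_{-i}^{<L}$. Up to an error of $O(\theta)$ in each step,
\begin{align*}
\Phi(a_i,Z_{-i}t)&\approx\Phi(Z_iy,Z_{-i}t)&&\text{by \cref{lem:explore}}\\
&\approx\Phi(Z_i^\circ y,Z_{-i}^\circ t)&&\text{since the tables are close}\\
&\approx\Phi(Z_i^\circ M_iY_ia_i,Z_{-i}^\circ t)&&\text{by \cref{lem:saturate}}\\
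&\approx\Phi(Z_iM_iY_ia_i,Z_{-i}t)&&\text{since the tables are close.}
\end{align*}
This proves the claim. For a suitable $\eta=O(\theta)$, we may thus take $X=Z^\circ M$ and $X'=ZM$ in the definition of $V(\eta)$. Let $\nu$ attain the maximum there for $X$, and set $\nu_q=M\nu$. This does not depend on $Z$, and $W(Z\nu_q)\geq V(\eta)$. Now use \cref{lem:stable}.\qed
\end{proof}

\subsection{Messages and Payments}
We use the parameters
\[
\xi=\frac{\theta^3}N,\quad\omega=\xi^{L+1},\quad\beta=\frac{\theta^2}N,\quad\zeta=\frac{\omega\beta^3}N,\quad\rho=\zeta\beta^2,\quad K=\frac{1+\delta}{\theta\rho},
\]
and the grid $H=\{0,\beta,2\beta,\ldots,1\}$. The contract runs as follows.
\begin{enumerate}
\item $P_1$ privately sends a forecast $f\in H^{T\times\Sigma}$.
\item The contract rounds $f$ entrywise to $\hat f=\theta\lfloor f/\theta+U\rfloor$, where $U$ is uniform on $[0,1)^{T\times\Sigma}$. This is a finite lottery. With probability $\theta$ it secretly holds an \emph{audit} and draws $\tau\in T$ uniformly. Otherwise it draws $\tau$ from $\nu_{\hat f}$.
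\item It privately sends $\tau_i$ to each $P_i$. It also sends $P_1$ an independent, uniformly random $h\in H^{T_{-1}\times\Sigma}$.
\item The game is played and emits $\sigma$. If there is no audit, there are no payments. In an audit, the following amounts are paid, each multiplied by $K$.
\begin{itemize}
\item \emph{Tasks.} For each $i$, if $\tau_i$ has level $\ell\geq1$ and list $(\tau^k,g^k)_k$, then $P_{i+1}$ pays $P_i$ the amount $\xi^\ell\sum_{k:\tau^k=\tau_{-i}}g^k(\sigma)$.
\item \emph{Bonus.} $P_2$ pays $P_1$ the amount $\omega\,h(\tau_{-1},\sigma)$.
\item \emph{Penalty.} $P_1$ pays $P_2$ the amount $\zeta\sum_{\sigma'}(f(\tau,\sigma')-\mathbf 1[\sigma'=\sigma])^2$.
\end{itemize}
\end{enumerate}
The contract is budget-balanced. Its deposit is $O(K)\leq(1+\delta)\theta^{-O(1)}$, and its messages have $\theta^{-O(1)}$ bits.

Fix any utilities and any $\delta$-equilibrium. The \emph{audit payoff} of a player is their expected net receipt given an audit, divided by $K$. No deviation raises it by more than $\rho$, since the total gain would then exceed $\theta K\rho-1=\delta$.

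Let $Z_i\tau_i$ be the distribution of the strategy that $P_i$ would play in role $\tau_i$, averaged over their mixed strategy and, for $i=1$, over $h$. If $\tau$ is drawn independently of $h$ and of the players' randomness, as it is in an audit, then the profile played given $\tau$ has distribution $Z\tau$.

\begin{lemma}\label{lem:obedient}
If $\theta$ is small enough, then $Z$ is obedient.
\end{lemma}
\begin{proof}
Suppose $Z_i\tau_i$ falls short of the maximum score by $\gamma$ in a role $\tau_i$ of level $\ell\geq1$. Let $P_i$ switch to a maximizer in this role and change nothing else. Their own task adds $\xi^\ell\gamma/N$ to their audit payoff. In this role, they pay for the task of $P_{i-1}$ only when $P_{i-1}$ has a higher level, and the amount is then at most $m\xi^{\ell+1}$ in absolute value. The bonus, the penalty and $\rho$ are also $O(\xi^{\ell+1})$. Hence $\gamma=O(N\xi)=O(\theta^3)$.\qed
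\end{proof}

\noindent The forecast needs more care. A scoring rule makes $P_1$ report the table conditioned on their own randomness, whereas the other players respond to the average table. The bonus breaks the ties of $P_1$, so that these two tables nearly agree.

\begin{lemma}\label{lem:forecast}
Let $p=\Phi Z$. Then $\Ex\norm{f-p}=O(\theta^2)$.
\end{lemma}
\begin{proof}
A pure strategy of $P_1$ amounts to a forecast $f$ and a plan $\pi$ that maps each $(\tau_1,h)$ to an element of $A_1$. For $a\in A_1$, let $v(a)\in[0,1]^{T_{-1}\times\Sigma}$ list the distributions $\Phi(a,Z_{-1}\tau_{-1})$. The table $p^\pi$ of a plan is given by $p^\pi(\tau_1,\cdot)=\Ex_h\,v(\pi(\tau_1,h))$. Thus $p=\Ex\,p^\pi$, where $\Ex$ without a subscript averages over the mixed strategy of $P_1$. The audit payoff of $(f,\pi)$ is
\begin{equation}\label{eq:payoff}
\frac1N\sum_{\tau_1}\Ex_h\,F_{\tau_1,h}(\pi(\tau_1,h))\;-\;\frac\zeta N\Big(\norm{f-p^\pi}_2^2+\langle p^\pi,\mathbf 1-p^\pi\rangle\Big).
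\end{equation}
Here $F_{\tau_1,h}(a)=C_{\tau_1}(a)+\omega\langle h,v(a)\rangle$, and $C_{\tau_1}(a)$ collects the task payments, which depend on neither $f$ nor $h$. The subtracted term is the expected penalty, so it lies in $[0,s\zeta]$.

Fix a plan $\pi^*$ that always maximizes $F_{\tau_1,h}$. Let $e(\pi)$ be the sum over $\tau_1$ of the probability over $h$ that $\pi(\tau_1,h)$ misses this maximum by more than $\omega\beta^2$. Switching to $\pi^*$ gains at most $\rho$, so
\[
\frac{\omega\beta^2}N\,\Ex\,e(\pi)\leq\rho+s\zeta,\qquad\text{and hence}\qquad\Ex\,e(\pi)\leq(s+1)\beta .
\]
Next, fix $\tau_1$ and two strategies $a,a'$ such that $v(a)$ and $v(a')$ differ by more than $\beta$ in some coordinate. Condition on all other coordinates of $h$. Then $|F_{\tau_1,h}(a)-F_{\tau_1,h}(a')|\leq\omega\beta^2$ confines the remaining coordinate to an interval of length less than $2\beta$. This has probability at most $2\beta$. So, except with probability $2m^2\beta$, every $a$ within $\omega\beta^2$ of the maximum satisfies $\norm{v(a)-v(\pi^*(\tau_1,h))}_\infty\leq\beta$. It follows that
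\[
\norm{p^\pi-p^{\pi^*}}_\infty\leq\beta+2m^2\beta+e(\pi).
\]
The right-hand side has expectation $O(\beta)$. By convexity, $\norm{p-p^{\pi^*}}_\infty=O(\beta)$ as well. Therefore $\Ex\norm{p^\pi-p}=O(N\beta)$.

Finally, $P_1$ could keep $\pi$ and replace $f$ by the grid point nearest to $p^\pi$. By \eqref{eq:payoff},
\[
\Ex\norm{f-p^\pi}_2^2\leq Ns\beta^2+N\rho/\zeta=N(s+1)\beta^2 .
\]
The Cauchy--Schwarz inequality gives $\Ex\norm{f-p^\pi}=O(N\beta)$. Since $N\beta=\theta^2$, the lemma follows.\qed
\end{proof}

\begin{proof}[of \cref{thm:main}(a)]
Let $\hat p=\theta\lfloor p/\theta+U\rfloor$, using the same $U$ as for $\hat f$. By a union bound and \cref{lem:forecast},
\[
\Pr[\hat f\neq\hat p]\leq\Ex\norm{f-p}/\theta=O(\theta).
\]
Consider an ideal execution in which the players use the same strategies, but $\tau$ is always drawn from $\nu_{\hat p}$. It can be coupled to agree with the real execution unless there is an audit or $\hat f\neq\hat p$. Its outcome is therefore within $O(\theta)$ of the real outcome $\mu$.

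In the ideal execution, $\tau$ is independent of $h$ and of the players' randomness, so the outcome is $\Ex_U\,Z\nu_{\hat p}$. The behavior $Z$ is obedient by \cref{lem:obedient}, and $\norm{\Phi Z-\hat p}_\infty\leq\theta$ always holds. Since $W$ is concave and Lipschitz, \cref{lem:decode} gives $W(\mu)\geq\val(W)-O(\theta^\kappa)$. Now choose $\theta\leq\varepsilon$ of order $\varepsilon^{1/\kappa}$, with a small enough constant.\qed
\end{proof}

\paragraph{Removing expected payments.} Audits are rare, but a player's expected payment may still be large. For $n\geq3$, we can also ensure that it is within $\varepsilon$ of zero in every exact equilibrium. Start from the contract for $\delta+1$. Let $y_i\in[-D,D]$ be the net amount that $P_{i+1}$ pays $P_i$ in an audit. In the first round, $P_{i+2}$ privately names a multiple $r_i$ of $\varepsilon$ in $[-D-\varepsilon,D+\varepsilon]$. In an audit, $P_i$ refunds $r_i$ to $P_{i+1}$, and $P_{i+2}$ pays $P_i$ a fee of $\varepsilon(r_i-y_i)^2/(2D+\varepsilon)^2$.

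Nobody can influence a refund that they pay or receive, and each fee is at most $\varepsilon$. Hence every $\delta$-equilibrium induces a $(\delta+1)$-equilibrium of the original contract, and the guarantee on $W$ is kept. In an exact equilibrium, $r_i$ is within $\varepsilon/2$ of the mean of $y_i$ given an audit and the pure strategy of $P_{i+2}$. Each player's expected payment is then at most $2\theta\varepsilon\leq\varepsilon$ in absolute value.

\section{Computational Complexity}\label{sec:complexity}
Schwartzbach conjectured that finding optimal payments is hard under imperfect information. We prove hardness for a different problem, that of deciding enforceability. The input is a rational table $\Phi:A\to\Delta(\Sigma)$ and a profile $a^*\in A$. Recall that $\exists\R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. The class $\forall\R$ consists of their complements, and it contains $\textsf{coNP}$.

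We use the following \emph{switch game} here and in \cref{sec:lower}. Let $B:A_1\times A_2\to[-1,1]^r$, extended bilinearly, and let $A_3=\{\off,\on\}$. Suppose the first two players use $x$ and $y$, and $P_3$ plays $\on$ with probability $z$. Then the symbol $(j,\pm)$ is emitted with probability $(1\pm zB_j(x,y))/2r$. The distribution of the symbol is thus an injective affine function of $zB(x,y)$.

\begin{theorem}
Deciding whether $a^*$ is enforceable is $\forall\R$-complete. Hardness holds for three players.
\end{theorem}
\begin{proof}
If $X'\nu=a^*$, then $X'b=a^*$ for every $b$ in the support of $\nu$. By \cref{cor:enf}, $a^*$ fails to be enforceable exactly when there are conspiracies $(X^b)_{b\in A}$ with a common table such that $X^bb\neq a^*$ for all $b$. This is an existential sentence of polynomial size.

For hardness, we use that it is $\exists\R$-hard to decide whether a family of quadratic polynomials in $w_1,\ldots,w_k$ has a common root in the unit ball \cite{Sch13}. We pass to a bilinear system, as in \cite{Han19}. Add a variable $w_0$ and the equation $\sum_{j\geq0}w_j^2=1$. Substitute $w_j=(k+1)(x_j^+-x_j^-)$, where $x$ ranges over a simplex. Take a second copy $y$ of the simplex, replace each quadratic monomial $x_ax_b$ by $x_ay_b$, and add the equations $x=y$. After scaling, the system reads $B(x,y)=0$ for a map $B$ as above.

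Now give each of $P_1$ and $P_2$ a new strategy $*$, and let the old coordinates of $B$ vanish when either of them plays it. Add the two coordinates $\mathbf 1[a_1=*]$ and $\mathbf 1[a_2=*]$. Consider the switch game with $a^*=(*,*,\on)$.

If the system has a solution $(x,y)$, then the constant substitution $(x,y,\off)$ is a conspiracy, so $a^*$ is not enforceable. Otherwise $B(x,y)\neq0$ for all mixed $x,y$. Let $X$ be a conspiracy with witness $Y$. Condition \eqref{eq:consp} for $\on$ gives $X_3Y_3\on=\on$. Against this strategy, the two new coordinates give $X_1Y_1*=*$ and $X_2Y_2*=*$. So for $\nu=Ya^*$, every twin $X'$ has $\Phi X'\nu=\Phi a^*$. The two new coordinates then force $X'\nu=a^*$, and $a^*$ is enforceable.\qed
\end{proof}

\section{Case Study: Secure Computation}\label{sec:case}
We apply the characterization to three kinds of evidence that a protocol might leave behind.

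\paragraph{Abort without identification.} Each party is either honest or cheats, and the contract learns only whether somebody cheated. The constant substitution in which everyone cheats is a conspiracy. So for zero utilities, every contract has an equilibrium in which everyone always cheats. Neither larger deposits nor messages before the game repair the example from the introduction.

\paragraph{An unverifiable juror.} A party is either honest or cheats. A juror sees this and gives a verdict, which is all the contract learns. Rahman \cite{Rah12} shows how secret audits can give such a monitor the right incentives in one equilibrium. However, let the party always cheat, and let the juror replace each reporting rule $r$ by the constant verdict $r(\textsf{cheat})$. This is a conspiracy whose witness is the identity. So for zero utilities, every contract also has an equilibrium in which the party always cheats. This is a version of the uninformative equilibria known from peer prediction \cite{JF09}.

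\paragraph{The millionaires' problem.} Two parties enter numbers from $\{1,\ldots,d\}$ into a secure comparison, and the contract sees only the result: $<$, $=$ or $>$. A payment scheme has little control over the inputs. If $P_2$ enters $1$ and $P_1$ prefers entering $3$ to entering $2$, no scheme makes $(2,1)$ an equilibrium at all. A contract, in contrast, has complete control.

\begin{proposition}
In the millionaires' problem, every joint distribution of the two inputs is enforceable.
\end{proposition}
\begin{proof}
By \cref{thm:all}, it suffices to show that every conspiracy $X$ is trivial. Suppose the pure strategies $1,\ldots,k$ are columns of both $X_1$ and $X_2$, where $0\leq k<d$. Let $Y$ be a witness and put $x_i=X_iY_i(k+1)$. Each $x_i$ is supported above $k$, since for $k\geq1$ it must always beat the column $k$. Let $t_i$ be the smallest number above $k$ in the support of any column of $X_i$.

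Take a column $z$ of $X_2$ with $z(t_2)>0$. The input $k+1$ beats $z$ with probability $z(\{1,\ldots,k\})$. The same must hold for $x_1$, so $x_1$ has no mass above $t_2$. Hence $t_1\leq t_2$. By symmetry $t_1=t_2$, and both $x_i$ are the point mass on this number. Now $x_1$ ties with $z$ with positive probability, so $k+1$ does too. Thus $t_1=t_2=k+1$. A pure strategy that is a mixture of columns is itself a column, so $k+1$ is a column of both matrices. By induction, both are permutation matrices.\qed
\end{proof}

\section{A Lower Bound on the Size of Deposits}\label{sec:lower}
The deposit in \cref{thm:main} is linear in $\delta$ and polynomial in $1/\varepsilon$. We show that a bound of this form is needed, and that no single exponent works for all games.

\begin{theorem}
For every $d\geq1$ there are a three-player game with at most $d+1$ strategies per player, an information structure, and an objective with $\val(W)=1$, such that the following holds for all $\varepsilon\in(0,\frac14]$ and $\delta>0$. If a self-contained contract ensures $W\geq1-\varepsilon$ in every $\delta$-equilibrium for all utilities, then its deposit exceeds $\frac\delta2(2\varepsilon)^{-2^d}$.
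\end{theorem}
\begin{proof}
Take the switch game with $A_1=A_2=\{0,\ldots,d\}$, where $B$ has the coordinates
\[
x_k-y_k\quad(0\leq k\leq d),\qquad x_{k+1}-x_ky_k\quad(1\leq k<d),\qquad x_dy_d .
\]
Then $B(x,y)=0$ if and only if both players play $0$. Let $W$ be the probability that $P_1$ plays $0$.

Let $X$ be a conspiracy with witness $Y$, and put $\nu_i=Y_i0$ for $i=1,2$. We claim that $B(X_1\nu_1,X_2\nu_2)=0$. If every column of $X_3$ is $\off$, this follows from \eqref{eq:consp} for $\on$. Otherwise, \eqref{eq:consp} and the coordinates $x_k-y_k$ show that $X_1\nu_1$ and $X_2\nu_2$ are both the pure strategy $0$. The table of $X$ is therefore uniform at $(\nu_1,\nu_2,b_3)$ for both values of $b_3$. For any twin $X'$, condition \eqref{eq:consp} for $\on$ now gives $B(X_1'\nu_1,X_2'\nu_2)=0$. Hence $\val(W)=1$.

Consider a self-contained contract with deposit $D$. All its payments lie in $[-2D,D]$. Let the utilities be zero. Put $x_k=(2\varepsilon)^{2^{k-1}}$ for $1\leq k\leq d$, and put the remaining mass on $0$. The only nonzero coordinate of $B(x,x)$ equals $(2\varepsilon)^{2^d}$. Let the players talk according to an equilibrium of the game in which the symbol is always uniform, and then play $(x,x,\off)$ whatever was said.

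Neither $P_1$ nor $P_2$ can affect the symbol, and $P_3$ can move its distribution by at most $(2\varepsilon)^{2^d}$. So this is a $2D(2\varepsilon)^{2^d}$-equilibrium, and its outcome has $W\leq1-2\varepsilon$. It follows that $2D(2\varepsilon)^{2^d}>\delta$.\qed
\end{proof}

\section{Conclusion and Future Work}
We determined what a finite contract can guarantee in all Nash equilibria of a finite game, when it knows a bound on the utilities and sees a noisy symbol. Conspiracies are the only obstruction, and budget balance does not lower the guarantee.

The exponent in our construction is very large, and we make no claim that the contract is practical. It would be useful to find natural information structures that admit small deposits. Our analysis also needs the roles to stay private and the players to randomize independently. We leave open the corresponding formulas for coalitions that share their messages, for correlated equilibria, and for a designer who knows the utilities.

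\end{document}
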